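\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\mom}{\mathrm{mom}}
\newcommand{\sos}{\mathrm{sos}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title[When does the containment hierarchy stop?]{When does the semidefinite
hierarchy for containment of spectrahedra stop?}
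\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kellner, Theobald, and Trabandt certify a containment $S_A\subseteq S_B$ of
spectrahedra by a moment hierarchy, in which a test vector ranges over an
annulus or a sphere, and by a sum of squares hierarchy. We fix the inner pencil
$A$ and ask whether one relaxation order is exact for all monic outer pencils,
whatever their size.

We answer this for generic pencils $A$ of every format with $S_A$ bounded. In
dimension at least three there is no such order, except for $3\times3$ pencils
in four variables. In the plane, such an order always exists for the sphere.
For the annulus and for the sum of squares hierarchy, it exists if and only if
the curve $\det A=0$ has a non-real point at infinity. If it has none, there is
a pencil $B$ with $S_B=S_A$ that these two hierarchies never certify.
\end{abstract}

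\maketitle

\section{Introduction}

Semidefinite tests for the inclusion of one spectrahedron in another go back to
the matrix cube problem of Ben-Tal and Nemirovski \cite{BN}. To fix notation,
write $\sym_k$ for the real symmetric matrices of size $k$ and $\sym_k[x]$ for
those with entries in $\R[x]=\R[x_1,\ldots,x_n]$. A linear pencil
$A(x)=A_0+\sum_i x_iA_i\in\sym_k[x]$ has the spectrahedron
\[
  S_A=\{x\in\R^n : A(x)\succeq0\},
\]
and it is \emph{monic} if $A_0=I_k$.

Helton, Klep, and McCullough \cite{HKM} obtained a sufficient criterion for
$S_A\subseteq S_B$ from complete positivity; see also \cite{KTT1}. Kellner,
Theobald, and Trabandt \cite{KTT} strengthened it to two hierarchies. The
\emph{moment hierarchy} relaxes the minimization of $z^TB(x)z$ over $x\in S_A$
and $r\le\|z\|\le R$. The \emph{sos-hierarchy} uses the matrix sums of squares
of Scherer and Hol \cite{SH}. Both converge if $S_A$ is bounded. In the
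experiments of \cite{KTT}, a low order usually appears to be exact. For
instance, two pencils for the unit disk defeat the complete positivity
criterion, but not the moment relaxation of order three.

This suggests a question. \emph{For which inner pencils $A$ does one relaxation
order decide $S_A\subseteq S_B$ for all monic $B$?} If there is such an order,
we say that the hierarchy \emph{stops}. For the complete positivity criterion,
Fritz, Netzer, and Thom showed that a polytope with this property must be a
simplex. They noted that they knew of no consequences for the higher orders
\cite[Section~5]{FNT}. We are not aware of any later treatment of these orders.

\medskip
\noindent{\bf Main contributions.}
1. We determine all transversal pencils with bounded spectrahedron for which
the hierarchies stop; see Theorem~\ref{thm:main}. Transversality is an explicit
condition that generic pencils satisfy. For $n\ge3$, the hierarchies stop only
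if $(n,k)=(4,3)$.

2. For $n=2$, the sos-hierarchy and the moment hierarchy with $r<R$ stop if and
only if the binary form $\det(x_1A_1+x_2A_2)$ has a non-real zero. Thus the
answer is decided at infinity, although $S_A$ is compact. In the negative case,
a single pencil $B$ with $S_B=S_A$ is missed at every order.
Example~\ref{ex:cubic} gives such a pair of integer $3\times3$ pencils.

3. For $n=2$, the moment hierarchy with $r=R$ always stops. The choice $r<R$ is
recommended in \cite{KTT} on numerical grounds, and the comparison of the two
hierarchies is left undecided there. As far as exact certificates are
concerned, no shift of the order lets the other two variants match the sphere.

4. A projective change of coordinates removes the planar obstruction; see
Corollary~\ref{cor:proj}.

\medskip

The closest earlier results concern sums of squares on curves and semidefinite
lifts. Scheiderer discovered that the reality of the points at infinity governs
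sums of squares on affine curves \cite{Sch00,Sch03}. He also proved uniform
degree bounds for nonnegative polynomials on compact nonsingular curves
\cite{Sch18a}. Zalar \cite{Za} treats matrix polynomials on curves, and Kummer
and Sinn \cite{KuSi} construct explicit lifts for convex hulls of M-curves.
These results do not give certificates in terms of a prescribed pencil $A$, and
it is in passing from the boundary curve to the pencil that our obstruction
arises. For $n\ge3$ we adapt the local method of Scheiderer \cite{Sch18b} and
Fawzi \cite{Fa}, which Dannem\"uller and Netzer \cite{DN} carried over to
operator systems.

Section~\ref{sec:prelim} recalls the hierarchies and defines transversality.
Section~\ref{sec:class} states the classification and proves it for $n\ne2$.
The plane is treated in Section~\ref{sec:plane}, and Section~\ref{sec:ex}
contains an example and consequences.

\section{Preliminaries}\label{sec:prelim}

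Throughout, $A\in\sym_k[x]$ is a monic pencil in $n\ge1$ variables, and $K=S_A$
is bounded. Put $\tilde A=A-I_k$. For $\hat x=(x_0,x)$, put
$A(\hat x)=x_0I_k+\tilde A(x)$. By boundedness, $\tilde A(x)\succeq0$ forces
$x=0$. Hence $A_0,\ldots,A_n$ are linearly independent, and the positive
semidefinite matrices in their span $\mathcal A$ are the nonnegative multiples
of the matrices $A(x)$, $x\in K$.

Let $\CC$ be the set of monic pencils $B$, of all sizes $l$, with
$S_A\subseteq S_B$. A monic pencil lies in $\CC$ exactly when the linear map
$\Phi_{AB}:\mathcal A\to\sym_l$, $A_i\mapsto B_i$, is positive. Every $B\in\CC$
satisfies
\begin{equation}\label{eq:inner}
  B(x)\succeq(1-\nu)I_l\qquad\text{for }x\in\nu K,\ 0\le\nu\le1 .
\end{equation}

\subsection{The hierarchies and their certificates}

Let $Q_t$ be the set of symmetric matrix polynomials, of any size, of the form
\[
  W_0^TW_0+\sum_{j\ge1}W_j^TAW_j ,
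\]
where the $W_j$ are rectangular matrix polynomials of degree at most $t$. The
sos-hierarchy of \cite[Section~3.3]{KTT} is
\[
  \lambda_{\sos}(t)=\sup\{\lambda : B-\lambda I_l\in Q_t\}.
\]

Now fix $0<r\le R$, and put $g_r=\|z\|^2-r^2$, $g^R=R^2-\|z\|^2$ and
$\T=\{z\in\R^l: r\le\|z\|\le R\}$. For $t\ge2$, let $P_t\subseteq\R[x,z]$ be
the cone of all
\begin{equation}\label{eq:cert}
  \sigma_0+\sigma_1g_r+\sigma_2g^R+\sum_j w_j^TAw_j ,
\end{equation}
where the $\sigma_i$ are sums of squares, the $w_j$ are polynomial vectors, and
every summand has degree at most $2t$. The moment hierarchy of
\cite[Section~3.2]{KTT} is
\[
  \mu_{\mom}(t)=\inf\{L(z^TB(x)z): L\text{ linear},\ L(1)=1,\
  L\ge0\text{ on }P_t\}.
\]

\begin{definition}
The moment hierarchy \emph{stops} for $A$ if there is a $t$ with
$\mu_{\mom}(t)\ge0$ for all $B\in\CC$. The sos-hierarchy \emph{stops} for $A$
if there is a $t$ with $\lambda_{\sos}(t)\ge0$ for all $B\in\CC$.
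\end{definition}

Such an order also returns the exact optimal value for every monic $B$. Indeed,
if $B$ is not constant and $\lambda$ is its smallest eigenvalue on $K$, then
$(B-\lambda I)/(1-\lambda)\in\CC$.

\begin{lemma}\label{lem:cert}
Let $B\in\sym_l[x]$ be a linear pencil.
\begin{enumerate}
\item $\mu_{\mom}(t)\ge0$ if and only if $z^TBz$ agrees on $\R^n\times\T$ with
an element of $P_t$.
\item If $\lambda_{\sos}(t)\ge0$, then $\mu_{\mom}(t+2)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
To (1): A polynomial of degree at most $2t$ that vanishes on $\R^n\times\T$ is
zero if $r<R$, and it is a multiple of $g_r=-g^R$ if $r=R$. In both cases it
lies in $P_t$. This proves the ``if'' part.

Conversely, let $\mu_{\mom}(t)\ge0$. Every $L$ that is nonnegative on $P_t$ has
$L(z^TBz)\ge0$, as one sees by adding a small multiple of a point evaluation
and normalizing. So $z^TBz$ is a limit of expressions \eqref{eq:cert}. Regard
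them as functions on $\R^n\times\T$, and omit $\sigma_1,\sigma_2$ if $r=R$.
Represent the summands by positive semidefinite Gram matrices with respect to
linearly independent functions. Let $O$ be a ball on which $A\succeq\frac12I$.
Integration over $O\times\T$ shows that the Gram matrices are bounded, so a
subsequence converges.

To (2): For every $\eps>0$ we have $B+\eps I\in Q_t$, and hence
$z^TBz+\eps R^2\in P_{t+2}$.
\end{proof}

We use three known facts on sums of squares.

\begin{prop}\label{prop:known}
\begin{enumerate}
\item Every polynomial that is positive on $K$ lies in some $Q_t$
\cite{KlS,SH}.
\item A univariate symmetric matrix polynomial of degree at most $2d$ that is
positive semidefinite on $\R$ equals $U^TU$ with $\deg U\le d$ \cite{CLR}.
\item On an affine real variety whose set of real points is compact, every
regular function that is positive on this set is a sum of squares \cite{Sm}.
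\end{enumerate}
\end{prop}

\subsection{Transversal pencils}

\begin{definition}
The pencil $A$ is \emph{transversal} if, for every nonzero
$\hat x\in\C^{n+1}$, the restrictions of $A_0,\ldots,A_n$ to $N=\ker A(\hat x)$
span the space of symmetric bilinear forms on $N$.
\end{definition}

This says that $\mathcal A\otimes\C$ meets the manifolds of matrices of fixed
positive rank transversally. The condition is invariant under congruence, so by
Bertini's theorem it holds on a nonempty Zariski open set of monic pencils.

For a transversal pencil, the points of corank $c$ have codimension
$\binom{c+1}2$ in $\PP^n$, if there are any. At a point with kernel $\C u$, the
gradient of $\det A(\hat x)$ is a nonzero multiple of $(u^TA_iu)_i$, and so it
does not vanish. For $n=2$, transversality is equivalent to smoothness of the
complex projective curve $\det A(\hat x)=0$.

\section{The classification}\label{sec:class}

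\begin{thm}\label{thm:main}
Let $A\in\sym_k[x]$ be a monic transversal pencil in $n$ variables such that
$S_A$ is bounded.
\begin{enumerate}
\item For $r=R$, the moment hierarchy stops if and only if $n\le2$ or
$(n,k)=(4,3)$.
\item For $r<R$, the following are equivalent.
\begin{enumerate}
\item The moment hierarchy stops.
\item The sos-hierarchy stops.
\item Either $n=1$, or $(n,k)=(4,3)$, or $n=2$ and $\det(x_1A_1+x_2A_2)$ has a
non-real zero in $\PP^1(\C)$.
\end{enumerate}
\end{enumerate}
\end{thm}

This section deals with $n\ne2$. The proof is completed at the end of
Section~\ref{sec:plane}.

\subsection{Two cases in which the initial step is exact}

\begin{prop}\label{prop:easy}
Let $A$ be transversal. If $n=1$ or $(n,k)=(4,3)$, then $\CC\subseteq Q_0$.
\end{prop}

\begin{proof}
Let $B\in\CC$. If $K=[a,b]$, diagonalizing $A$ shows that $x-a$ and $b-x$ lie in
$Q_0$. Now use $(b-a)B=(b-x)B(a)+(x-a)B(b)$.

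If $(n,k)=(4,3)$, then $\mathcal A$ is the orthogonal complement of a nonzero
matrix $Z\in\sym_3$. It has trace zero, so it is indefinite. Suppose that
$Zv=0$ for a real $v\neq0$. Then $vv^T\in\mathcal A$, and its kernel $v^\perp$
contains the range of $Z$. So $Z$ annihilates the restrictions of all $A_i$ to
$v^\perp$, contrary to transversality. Hence $Z$ is nonsingular, which
determines it up to sign and congruence. It follows that
$\mathcal A=T^T\mathcal HT$, where $T$ is invertible and $\mathcal H$ is the
space of Hankel matrices.

The space $\mathcal H$ is spanned by the matrices $mm^T$ with $m=(1,s,s^2)^T$.
By Proposition~\ref{prop:known}(2), we have
$\Phi_{AB}(T^Tmm^TT)=\sum_jV_j^Tmm^TV_j$ with constant matrices $V_j$. By
linearity, $B=\sum_j(T^{-1}V_j)^TA(T^{-1}V_j)$.
\end{proof}

\subsection{Surfaces of extreme points}

The set $\ext K$ of extreme points is semialgebraic. The remaining formats with
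$n\ge3$ are excluded by its dimension.

\begin{prop}\label{prop:ext}
If $A$ is transversal, $n\ge3$ and $\dim\ext K\le1$, then $(n,k)=(4,3)$.
\end{prop}

\begin{proof}
Let $K_c$ be the set of points of $K$ of corank $c$. Let $x\in K_c$ and
$N=\ker A(x)$. The Schur complement of $A$ onto $N$ has the differential
$\xi\mapsto\tilde A(\xi)|_N$ at $x$. This is surjective, by transversality and
$A(x)|_N=0$. So near $x$, the set $K$ is diffeomorphic to the product of the
positive semidefinite cone in $\sym_c$ and $\R^{n-\binom{c+1}2}$, with coranks
preserved. In particular, $K_c$ is a manifold of dimension $n-\binom{c+1}2$,
and $K_1,\ldots,K_{c-1}$ are nonempty.

The point $x$ is extreme if and only if there is no $\xi\ne0$ with
$\tilde A(\xi)N=0$ \cite{RG}. This is an open condition in $K_c$. If such a
$\xi$ exists, then the kernel equals $N$ inside the segment $K\cap(x+\R\xi)$
and is larger at both ends.

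By the assumption, the corank $c$ of any extreme point satisfies
$d:=n-\binom{c+1}2\in\{0,1\}$. Since $n\ge3$, this determines $c$, and $c\ge2$.
Also $\dim\ext K=d$. As $K=\conv\ext K$, no point of $K$ has larger corank. So
$K_c=\ext K$, and each point of $K_{c-1}$ lies on a segment between two extreme
points. Therefore
\[
  c+d=\dim K_{c-1}\le2d+1 ,
\]
which gives $d=1$, $c=2$ and $n=4$.

The hypersurface $\det A(\hat x)=0$ in $\PP^4$ is singular only along the curve
of points of corank two. Hence it is irreducible, and $K_1$ is Zariski dense in
it. Consider the map that sends a point of corank one to its kernel in
$\PP^{k-1}$. It is constant along a segment through each point of $K_1$, so its
image has dimension at most two. The kernels at the points of corank two also
sweep out a set of dimension at most two. Together these two sets form
\[
  \{u\in\PP^{k-1}:\operatorname{rank}(A_0u,\ldots,A_4u)\le4\}.
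\]
For $k\ge4$, this nonempty determinantal variety has codimension at most $k-4$,
and thus dimension at least three. So $k\le3$. Since $\dim\mathcal A=5$, we get
$k=3$.
\end{proof}

The next statement does not require transversality.

\begin{prop}\label{prop:surface}
Let $\dim\ext K\ge2$ and $0<r\le R$. For every $t$ there is a $B\in\CC$ of size
$9k$ with $\mu_{\mom}(t)<0$.
\end{prop}

The proof follows the rescaling arguments of \cite{Sch18b,Fa}. As in \cite{Fa},
we start from Woronowicz's theorem \cite{Wo} that some positive map
$\Psi:\C^{2\times2}\to\C^{4\times4}$ is not \emph{decomposable}, that is, not
of the form $Z\mapsto\sum_iV_i^*ZV_i+\sum_jU_j^*Z^TU_j$.

\begin{lemma}\label{lem:wor}
There are a linear map $F:\R\times\R^2\times\R\to\sym_8$ and an $\eta>0$ such
that
\begin{enumerate}
\item $F(a,b,c)\succeq0$ whenever $a,c\ge0$ and
$\|b\|\le\sqrt{ac}+\eta(a+c)$,
\item the polynomial $h(b,v)=v^TF(1,b,\|b\|^2)v$ is not a sum of squares.
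\end{enumerate}
\end{lemma}

\begin{proof}
The decomposable maps form a closed cone. So we may perturb $\Psi$ and assume
$\Psi(Z)\succ0$ for all nonzero $Z\succeq0$. Identify $\R^2=\C$ and
$\R^8=\C^4$, and let $F(a,b,c)$ be the matrix of the real quadratic form
$v\mapsto v^*\Psi\left(\begin{smallmatrix}a&\bar b\\ b&c\end{smallmatrix}\right)v$.
Then (1) holds by compactness.

Suppose that $h$ is a sum of squares. The squared polynomials are affine in $b$
and real linear in $v$. Write them as real parts of expressions that are
complex linear in $v$. Since $h(b,iv)=h(b,v)$, we obtain
$2h=\|\alpha v+b\beta v+\bar b\gamma v\|^2$ with complex matrices
$\alpha,\beta,\gamma$. The coefficient of $b^2$ gives $\gamma^*\beta=0$.
Splitting along the range of $\beta$ and its orthogonal complement yields
$2h=\|\alpha'v+b\beta v\|^2+\|\alpha''v+\bar b\gamma v\|^2$. This means that
$\Psi$ is decomposable, a contradiction.
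\end{proof}

\begin{proof}[Proof (of Proposition~\ref{prop:surface})]
Let $E$ be the closure of $\ext K$, and let $d=\dim E\ge2$. By stratification,
there is an open set $O\subseteq\R^n$ such that $M=O\cap E$ is an analytic
manifold of dimension $d$ on which $A$ has constant rank. It contains an
extreme point. Some closed ball contains $\conv(K\setminus O)$ but not this
point. A point $x^*\in K$ farthest from the center of the ball is extreme and
lies in $O$, hence in $M$. Being a farthest point, it admits an affine function
$\ell$ with $\ell(x^*)=0$ and $\ell(x)\ge\|x-x^*\|^2$ on $K$.

Choose affine functions $\xi_1,\ldots,\xi_d$ that vanish at $x^*$ and give a
chart $x=x(\xi)$ of $M$ in which $\ell=\|\xi\|^2+O(\|\xi\|^3)$. Put
$\xi'=(\xi_1,\xi_2)$. For some $C$ we have
$\|\xi'\|\le(1+\eta)\sqrt\ell+C\ell$ on $E$. Near $x^*$ this follows from the
expansion of $\ell$, and elsewhere from compactness. By
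Lemma~\ref{lem:wor}(1), the pencil
\[
  F_\eps(x)=F\big(1,\ \xi'(x)/\eps,\ \ell(x)/\eps^2\big)
\]
is positive semidefinite on $E$, and hence on $K$, if $C\eps\le\eta/2$. Put
$G_\eps=\delta\,(F_\eps\oplus0)\in\sym_9[x]$, with $\delta=\delta(\eps)>0$ so
small that $G_\eps(0)\preceq I_9$. Then
\[
  B_\eps=(I_9-G_\eps(0))\otimes A+G_\eps\otimes I_k\ \in\ \CC .
\]

Suppose that $\mu_{\mom}(t)\ge0$ for all these $B_\eps$. Since the rank is
constant on $M$, the matrix $A(x(\xi))^{1/2}$ is analytic near $\xi=0$, and it
has an analytic unit kernel vector $u(\xi)$. In the certificate of
Lemma~\ref{lem:cert}(1), substitute
\[
  x=x(\xi),\qquad z=r\,(1+\|v\|^2)^{-1/2}\,(v,1)\otimes u(\xi),\qquad v\in\R^8.
\]
The first summand of $B_\eps$ drops out, and $g_r,g^R$ become nonnegative
constants. So $v^TF_\eps(x(\xi))v$ is a sum of squares from a
finite-dimensional space of analytic functions near $(\xi,v)=0$. This space
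does not depend on $\eps$.

Choose a basis $\phi_1,\ldots,\phi_m$ of the space whose lowest order terms
$\phi_i^0$, of degrees $d_i$, are linearly independent. Put
$\phi_i^\eps(\xi,v)=\eps^{-d_i}\phi_i(\eps\xi,\eps v)$. Then
\[
  v^TF_\eps(x(\eps\xi))v=(\phi^\eps)^TZ_\eps\phi^\eps
  \qquad\text{with }Z_\eps\succeq0 .
\]
As $\eps\to0$, the left side tends to $v^TF(1,\xi',\|\xi\|^2)v$ and $\phi^\eps$
tends to $\phi^0$, uniformly on the unit ball. Integration over this ball shows
that $Z_\eps$ is bounded. So the limit is a sum of squares of polynomials.
Setting $\xi_3=\cdots=\xi_d=0$ contradicts Lemma~\ref{lem:wor}(2).
\end{proof}

\section{Planar spectrahedra and the line at infinity}\label{sec:plane}

In this section, $n=2$ and $A$ is transversal. Let $p=\det A$, let
$X\subseteq\PP^2$ be the smooth curve $\det A(\hat x)=0$, and let $X^0$ be its
affine part. The points of $X\setminus X^0$ are the zeros of
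$\det(x_1A_1+x_2A_2)$. The boundary $\Gamma=K\cap\{p=0\}$ of $K$ is the
innermost oval of $X(\R)$, and it is Zariski dense in $X$.

For $a\in\R^2$, let $\partial_a=\sum_i(a_i-x_i)\,\partial/\partial x_i$. For
every pencil $B$ we have
\begin{equation}\label{eq:der}
  \partial_aB=B(a)-B,\qquad \partial_ap=q_a-kp,\quad\text{where }
  q_a=\langle A(a),\adj A\rangle .
\end{equation}

\subsection{An obstruction to exactness}

Let $B\in\sym_k[x]$ be monic with $\det B=p$. Then $S_B=S_A$, since both sets
are the closure of the component of $\{p\neq0\}$ that contains the origin. The
kernels of $B(\hat x)$ form a line bundle $\mathcal N_B\subseteq X\times\C^k$.
Its degree does not depend on $B$, because $\adj B$ is a nowhere vanishing
section of $\mathcal N_B^{\otimes2}(k-1)$. We call $A$ and $B$
\emph{equivalent} if $B=T^TAT$ for an invertible complex matrix $T$.

We need two facts on symmetric determinantal representations of the smooth
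curve $X$. First, the cokernel bundle, which is dual to $\mathcal N_B$,
determines $B$ up to equivalence \cite[Section~4]{Be}. Second, there are
exactly $2^g$ classes of real definite representations, where
$g=\binom{k-1}2$; see \cite{Vi} and \cite[Theorem~4.2]{PSV}. Such a
representation is definite inside the innermost oval, so each of these classes
contains a real monic pencil.

\begin{thm}\label{thm:rigid}
Assume that all points of $X$ at infinity are real, and let $r<R$. If
$B\in\sym_k[x]$ is monic, has determinant $p$ and is not equivalent to $A$,
then $\mu_{\mom}(t)<0$ and $\lambda_{\sos}(t)<0$ for all $t$. Moreover, such a
pencil $B$ exists.
\end{thm}

\begin{proof}
An ellipse has non-real points at infinity. So $k\ge3$ and $2^g\ge2$, which
gives the existence of $B$.

By Lemma~\ref{lem:cert}, it remains to rule out an identity of polynomials
between $z^TBz$ and an expression \eqref{eq:cert}. Suppose there is one, and
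let
\[
  Z=\{(x,z): x\in\Gamma,\ z\in\R^k,\ B(x)z=0\}.
\]
At a point of $Z$ with $r<\|z\|<R$, the summands of \eqref{eq:cert} are
nonnegative and add up to zero. So all $\sigma_i$ and all $Aw_j$ vanish there.
They are polynomial along each line $\ker B(x)$, and hence vanish on all of
$Z$. The gradients of the nonnegative polynomials $\sigma_i$ vanish on $Z$ too.
Applying $\partial_0$ to the identity gives
\begin{equation}\label{eq:iso}
  \|z\|^2=\sum_j\|w_j(x,z)\|^2\qquad\text{on }Z.
\end{equation}
Comparing lowest and highest terms along $\ker B(x)$, we see that $w_j$ agrees
on $Z$ with its part $W_j(x)z$ of degree one in $z$.

The identities
\[
  AW_j\adj B=0,\qquad \sum_j(W_j\adj B)^T(W_j\adj B)=(\adj B)^2
\]
thus hold on $\Gamma$, and therefore on $X^0$. By the first, each $W_j$ defines
a morphism $\mathcal N_B\to\mathcal N_A$ over $X^0$. By the second, one of
these morphisms is nonzero, and it has Euclidean norm at most one at every real
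point of $X^0$. Each point at infinity is a smooth real point, and hence a limit
of real points of $X^0$. So the morphism has no pole there.

A nonzero morphism between line bundles of the same degree on $X$ is an
isomorphism. Hence $A$ and $B$ are equivalent, a contradiction.
\end{proof}

The rest of this section proves that there is no other obstruction, and that
this one disappears on the sphere.

\begin{thm}\label{thm:stop}
Let $n=2$ and let $A$ be transversal.
\begin{enumerate}
\item If $X$ has a non-real point at infinity, then $\CC\subseteq Q_t$ for some
$t$.
\item For $r=R$, the moment hierarchy stops.
\end{enumerate}
\end{thm}

We first construct a certificate modulo $p$. We then correct it to a
certificate modulo $p^2$, and finally absorb the remainder. Only the second
step depends on the case.

To keep track of uniformity, we call a family of matrix polynomials
\emph{bounded} if its degrees and the operator norms of its coefficient matrices
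are bounded. The sizes of the matrices may vary. Since $0$ is an interior point
of $K$, the family $\CC$ is bounded. Below, all families are indexed by
$B\in\CC$, and constants never depend on $B$.

\subsection{Certificates on the boundary curve}

The following is a variant of a lemma of Kuhlmann, Marshall, and Schwartz
\cite{KMS}.

\begin{lemma}\label{lem:unit}
Let $f_1,\ldots,f_m$ be regular functions on an affine real variety without a
common complex zero. Assume that they are nonnegative on a compact set $S$ of
real points. Then $\sum_is_if_i=1$ with regular functions $s_i$ that are
positive on $S$.
\end{lemma}

\begin{proof}
Write $1=\sum_ia_if_i$. The function $f=\sum_if_i$ is positive on $S$. Take
$s_i=b+(1-bf)a_i$, where the regular function $b$ is sufficiently close to
$1/f$ on $S$.
\end{proof}

For $l=1$, the next lemma is contained in Scheiderer's stability theorem
\cite{Sch18a}. We need bounds that do not depend on $l$. The proof uses the
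trace form of a real fibered morphism; compare \cite{KuSh}.

\begin{lemma}\label{lem:curve}
There are polynomials $s_1,\ldots,s_m$, all greater than $1$ on $K$, and
bounded families $W_1,\ldots,W_m,G$ such that every $B\in\CC$ satisfies
\begin{equation}\label{eq:curve}
  B=\sum_is_iW_i^TW_i+pG .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a covering of $X$.} If $k=2$, let $Y=X$. If $k\ge3$, then $X(\R)$
has a component other than $\Gamma$, so $X(\C)\setminus\Gamma$ is connected.
Cut two copies of $X(\C)$ along $\Gamma$ and glue them crosswise. This gives a
connected unramified double cover $Y\to X$. Lift complex conjugation to $Y$ so
that it exchanges the two copies. Since conjugation exchanges the two sides of
$\Gamma$, the fixed set of the lift is the preimage of $\Gamma$.

In both cases, $Y$ is a smooth projective real curve, $Y(\R)$ is the preimage
of $\Gamma$, and $Y(\R)$ disconnects $Y(\C)$. By a theorem of Ahlfors \cite{Ah},
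the last property implies that $Y$ has a \emph{separating} function. This is a
real rational function $\pi$ with $\pi^{-1}(\PP^1(\R))=Y(\R)$. Such a function
is unramified at all real points.

For a given non-real point $y_0$, there is also a separating function
unramified at $y_0$. To see this, note that $\rho=\sum_{j=1}^N(j-\pi)^{-1}$ is
separating. Its polar divisor $P$ consists of $N\deg\pi$ distinct real points.
For large $N$, the Riemann--Roch space $\mathcal L(P)$ contains a real function
$f$ with $df(y_0)\neq0$. For small $\eps$, the function $\rho+\eps f$ has degree
$\deg P$, and it still restricts to a covering $Y(\R)\to\PP^1(\R)$ with
$\deg P$ sheets. So it is separating. It is ramified at $y_0$ for at most one
value of $\eps$.

\smallskip
\emph{Step 2: a factorization with controlled poles.} Let $D$ be the pullback
to $Y$ of the line at infinity. It contains no real point, and the entries of
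$B$ lie in $\mathcal L(D)$. Let $\pi$ be separating, with ramification divisor
$\Delta_\pi$. We claim that $B=V^TV$ on $Y$, where $V$ has entries in
$\mathcal L(D+\Delta_\pi)$.

The real functions that are regular off $\pi^{-1}(\infty)$ and vanish along the
divisor $D$ form a free $\R[\pi]$-module. Let $e=(e_i)$ be a basis, and let
$e^*$ be the dual basis for the trace of $\R(Y)$ over $\R(\pi)$. By Dedekind's
theorem on the different, the poles of $e^*$ off $\pi^{-1}(\infty)$ are bounded
by $D+\Delta_\pi$. The block matrix
\[
  \big(\Tr(e_ie_jB)\big)_{i,j}(s)=\sum_{\pi(y)=s}e(y)e(y)^T\otimes B(y)
\]
is polynomial in $s$. It is positive semidefinite for real $s$, since then the
whole fiber lies over $\Gamma$. By Proposition~\ref{prop:known}(2), it equals
$U(s)^TU(s)$ with $U$ polynomial.

On a general fiber, duality of the bases gives $e(y')^Te^*(y)=\delta_{yy'}$.
Hence $V=U(\pi)\,(e^*\otimes I_l)$ satisfies $V^TV=B$. The points of
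$\pi^{-1}(\infty)$ are real, and $B$ is bounded on $Y(\R)$. So $V$ has no poles
at these points, and the claim follows.

\smallskip
\emph{Step 3: removing the poles.} Let $Y^0$ be the preimage of $X^0$. It is an
affine curve whose set of real points is compact. By Step~1, there are
separating functions $\pi_i$ and functions $h_i\in\R[Y^0]$ without a common
zero such that $h_i$ vanishes along the divisor $\Delta_{\pi_i}|_{Y^0}$. By
Lemma~\ref{lem:unit} and Proposition~\ref{prop:known}(3), we have
$1=\sum_i\sigma_ih_i^2$ with sums of squares $\sigma_i\in\R[Y^0]$.

Let $V_i$ be the factor that Step~2 provides for $\pi_i$. Then
$B=\sum_i\sigma_i(h_iV_i)^T(h_iV_i)$. Thus $B=V^TV$ for a new matrix $V$ with
entries in a fixed finite-dimensional subspace of $\R[Y^0]$.

\smallskip
\emph{Step 4: descent to $X$.} If $Y\ne X$, split $V=V_++V_-$ into its even and
odd parts under the deck transformation. The odd functions in $\R[Y^0]$ have no
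common zero, since the cover is unramified. Choose finitely many of them,
$\psi_i$, without a common zero. Their squares lie in $\R[X^0]=\R[x]/(p)$.
Lemma~\ref{lem:unit} gives $1=\sum_is_i\psi_i^2$ in this ring, with $s_i>0$ on
$\Gamma$. Since $B$ is even,
\[
  B=V_+^TV_++V_-^TV_-=V_+^TV_++\sum_is_i(\psi_iV_-)^T(\psi_iV_-).
\]

So in all cases, $B=\sum_is_iW_i^TW_i$ over $\R[X^0]$. Here the $s_i$ are fixed
and positive on $\Gamma$, and the $W_i$ have entries in a fixed
finite-dimensional space. Lift this space linearly to $\R[x]$. Lift each $s_i$
and add a large multiple of $p^2$ to make it positive on $K$. After rescaling,
$s_i>1$ on $K$.

Now $W_i^TW_i\preceq B$ on $\Gamma$. Since $\Gamma$ is Zariski dense in $X$,
the coefficients of $W_i$ are fixed linear combinations of its values at
finitely many points of $\Gamma$. So $W_i$ is bounded. Division by $p$ is a
fixed linear map, so $G$ is bounded as well.
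\end{proof}

\subsection{From the boundary to the spectrahedron}

Let $a$ be an interior point of $K$. On $K$, the matrix $\adj A$ is positive
semidefinite and nonzero. Also $p\adj A=(\adj A)A(\adj A)$. Hence the
polynomial $q_a$ from \eqref{eq:der} satisfies
\begin{equation}\label{eq:q}
  q_a>0\text{ on }K,\qquad pq_a\in Q_{k-1}.
\end{equation}

The hypothesis at infinity enters through the next lemma. As in \cite{Sch03},
the proof works in the ring of functions that are bounded on the real curve.

\begin{lemma}\label{lem:inf}
Assume that $X$ has a non-real point at infinity. Let $a_1,a_2,a_3$ be affinely
independent interior points of $K$. Then there are sums of squares
$\sigma_j\in\R[x]$ with $\sum_j\sigma_jq_{a_j}^2\equiv1$ modulo $p$.
\end{lemma}

\begin{proof}
Remove the non-real points at infinity from $X$. The result is an affine real
curve $X^+\supseteq X^0$ whose set of real points $X(\R)$ is compact.

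The forms $\langle A(a_j),\adj A(\hat x)\rangle$ are the derivatives of
$\det A(\hat x)$ in three independent directions. Since $X$ is smooth, they
define a surjection $\mathcal O^3\to\mathcal O(k-1)$ on $X$. It splits over the
affine curve $X^+$. Trivializing over $X^0$, we obtain $h_j\in\R[X^0]$ such
that the products $f_j=h_jq_{a_j}$ lie in $\R[X^+]$ and add up to $1$.

By Lemma~\ref{lem:unit} and Proposition~\ref{prop:known}(3), we have
$1=\sum_j\tau_jf_j^2$ with sums of squares $\tau_j\in\R[X^+]\subseteq\R[X^0]$.
Lift $\tau_jh_j^2$ to a sum of squares $\sigma_j\in\R[x]$.
\end{proof}

For strictly positive matrix polynomials, the degree of a certificate does not
depend on the matrix size. Quantitative results of this type are due to Helton
and Nie \cite{HN}. The qualitative statement has a short proof.

\begin{lemma}\label{lem:strict}
Let $H$ be a bounded family of symmetric matrix polynomials with
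$H\succeq\delta I$ on $K$, where $\delta>0$. Then $H\in Q_t$ for a fixed $t$.
\end{lemma}

\begin{proof}
Write $H-\delta I=\sum_\alpha x^\alpha H_\alpha$ with $N$ monomials and
$\|H_\alpha\|\le C$. Put $\eps=\delta/(NC)$. Approximate the square roots of a
fine continuous partition of unity on $K$ by polynomials. This gives points
$b_i\in K$ and $\phi_i\in\R[x]$ such that the polynomials
$e_\alpha=x^\alpha-\sum_i\phi_i^2b_i^\alpha$ satisfy $|e_\alpha|<\eps$ on $K$.
Then
\[
  H=\sum_i\phi_i^2\,(H(b_i)-\delta I)
  +\frac12\sum_\alpha\sum_\pm(\eps\pm e_\alpha)(CI\pm H_\alpha).
\]
The constant matrices on the right are positive semidefinite. Now apply
Proposition~\ref{prop:known}(1) to the fixed polynomials $\eps\pm e_\alpha$.
\end{proof}

\begin{lemma}\label{lem:absorb}
Let $F,G_*,H$ be bounded families of symmetric matrix polynomials of matching
sizes. Assume that $F\in\CC$ and that $G_*\succeq\delta I$ on $\Gamma$, where
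$\delta>0$. Then there are fixed $\theta,\omega\in\R[x]$ and a fixed $t$ such
that
\[
  \Lambda:=(1-\theta^2)F+\theta^2(pG_*+p^2H)-\omega^2pG_*\ \in\ Q_t .
\]
\end{lemma}

\begin{proof}
Choose $C$ so large that $H_1=H+C(2-Cp)G_*\succeq2I$ on $\Gamma$. Since $H_1$
is bounded, there is a $\nu<1$ with $H_1\succeq I$ on $K\setminus\nu K$. Choose
$\eps>0$ with $\eps p^2<1$ on $K$, and put
\[
  \theta=(1-\eps p^2)^m,\qquad\omega=\theta\,(1-Cp),\qquad
  \tau=\eps\sum_{j=0}^{2m-1}(1-\eps p^2)^j .
\]
Then $1-\theta^2=p^2\tau$, and $\Lambda=p^2H_2$ with $H_2=\tau F+\theta^2H_1$.

On $\nu K$ we have $\tau F\succeq\eps(1-\nu)I$ by \eqref{eq:inner}, while
$\theta^2H_1$ tends to zero uniformly as $m\to\infty$. On $K\setminus\nu K$ we
have $H_2\succeq\theta^2I$. So for a fixed large $m$, the bounded family $H_2$
is uniformly positive definite on $K$. Lemma~\ref{lem:strict} finishes the
proof.
\end{proof}

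\begin{proof}[Proof (of Theorem~\ref{thm:stop})]
Start from \eqref{eq:curve}, and stack the $W_i$ into one matrix $W$. Then
\begin{equation}\label{eq:start}
  B=W^TW+\Sigma+pG,\qquad \Sigma=\sum_i(s_i-1)W_i^TW_i .
\end{equation}
By Proposition~\ref{prop:known}(1), $\Sigma$ lies in a fixed $Q_t$.

Write $F_1\sim F_2$ if $F_1-F_2=W^TJ+J^TW+pG'$ for bounded families $J$ and
$G'$. This relation is compatible with sums and with multiplication by fixed
polynomials. Both $s_iW_i^TW_i$ and its image under $\partial_a$ are $\sim0$.
Applying $1+\partial_a$ to \eqref{eq:curve} and using \eqref{eq:der}, we get
\begin{equation}\label{eq:key}
  q_aG\sim B(a)\qquad\text{for every fixed }a\in\R^2 .
\end{equation}

\smallskip
\noindent To (1): With the data of Lemma~\ref{lem:inf}, put
$G_*=\sum_j\sigma_jq_{a_j}B(a_j)$. By \eqref{eq:q}, $pG_*$ lies in a fixed
$Q_t$. On $\Gamma$ the $\sigma_j$ have no common zero. So \eqref{eq:inner} and
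\eqref{eq:q} show that $G_*$ is uniformly positive definite on $\Gamma$.

By \eqref{eq:key}, we have $G\sim\sum_j\sigma_jq_{a_j}^2G\sim G_*$. Write
$G-G_*=W^TJ+J^TW+pG'$, and complete the square in \eqref{eq:start}:
\[
  B=\Sigma_1+pG_*+p^2H,\qquad \Sigma_1=(W+pJ)^T(W+pJ)+\Sigma,\quad H=G'-J^TJ .
\]
Lemma~\ref{lem:absorb} with $F=B$ gives
$B=\theta^2\Sigma_1+\omega^2pG_*+\Lambda$. All three summands lie in a fixed
$Q_t$.

\smallskip
\noindent To (2): By scaling, we may assume $r=R=1$. Let $q=q_0$. Since $B$ is
monic, \eqref{eq:key} reads $qG\sim I$. The idea is that on the unit sphere,
the quadratic form of $G$ itself serves as an inverse of $q$. This replaces
Lemma~\ref{lem:inf}.

On $\Gamma$ we have
\[
  qG=I+W^TJ_0+J_0^TW\succeq\tfrac12I-2\|J_0\|^2W^TW
\]
with $J_0$ bounded. So for a large constant $C$, the family $G_1=G+2CW^TW$ is
uniformly positive definite on $\Gamma$. It still satisfies $qG_1\sim I$, say
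$qG_1=I+W^TJ+J^TW+pG'$.

Put $w=Wz$, $\gamma=z^TG_1z$ and $\gamma'=z^TG'z$. For $\|z\|=1$ we get
$q\gamma=1+2w^TJz+p\gamma'$. Multiplying by $\gamma$ yields
\[
  z^TGz=\gamma-2C\|w\|^2=q\gamma^2-2w^Ty-p\gamma\gamma',
  \qquad\text{where } y=\gamma Jz+Cw .
\]
Inserting this into \eqref{eq:start}, we obtain for $\|z\|=1$ that
\begin{equation}\label{eq:sphere}
  z^TBz=\|w-py\|^2+z^T\Sigma z+pq\gamma^2-p^2(\|y\|^2+\gamma\gamma').
\end{equation}

Let $\zeta=z\otimes z\otimes z$. The polynomial $\|y\|^2+\gamma\gamma'$ is a sum
of four products, each of at most three quadratic forms in $z$ with bounded
symmetric matrices. Take tensor products of these matrices, and fill up with
factors $I_l$. This gives a bounded family $H$ with
$\zeta^TH\zeta=-(\|y\|^2+\gamma\gamma')$ for $\|z\|=1$. In the same way,
$z^TBz$ and $q\gamma^2$ are represented by
\[
  F=B\otimes I_l\otimes I_l\in\CC\qquad\text{and}\qquad
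  G_*=q\,G_1\otimes G_1\otimes I_l .
\]
The family $G_*$ is bounded and uniformly positive definite on $\Gamma$. So
Lemma~\ref{lem:absorb} applies, and \eqref{eq:sphere} gives
\[
  z^TBz=\theta^2\big(\|w-py\|^2+z^T\Sigma z\big)+(\omega\gamma)^2\,pq
  +\zeta^T\Lambda\zeta\qquad\text{for }\|z\|=1 .
\]
By \eqref{eq:q}, the right side lies in $P_t$ for a fixed $t$.
Lemma~\ref{lem:cert}(1) completes the proof.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:main})]
By Lemma~\ref{lem:cert}(2), if the sos-hierarchy stops, then the moment
hierarchy stops for all $r\le R$. For $n=1$ and for $(n,k)=(4,3)$, all
hierarchies stop by Proposition~\ref{prop:easy}. For the other formats with
$n\ge3$, none of them stops, by Propositions~\ref{prop:ext}
and~\ref{prop:surface}. The case $n=2$ follows from Theorems~\ref{thm:rigid}
and~\ref{thm:stop}.
\end{proof}

\section{An example and consequences}\label{sec:ex}

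\begin{example}\label{ex:cubic}
Consider the monic pencils
\[
  A^{\alpha,\beta}(x)=\begin{bmatrix}
  1+\alpha x_1&\alpha x_2&\beta x_1\\
  \alpha x_2&1-\alpha x_1&-\beta x_2\\
  \beta x_1&-\beta x_2&1\end{bmatrix}.
\]
Their determinants are
\[
  1-(\alpha^2+\beta^2)(x_1^2+x_2^2)+\alpha\beta^2(x_1^3-3x_1x_2^2).
\]
Up to a sign and a constant block, $A^{0,1}$ and $A^{1,0}$ are the two disk
pencils of \cite[Example~5.1]{KTT}. We take instead $A=A^{9,20}$ and
$B=A^{16,15}$. Both have the determinant
\[
  (1-9x_1)(1-16x_1)(1+25x_1)-(481+10800x_1)\,x_2^2 .
\]
The four linear factors in $x_1$ have distinct zeros, so the cubic is smooth.
The set $S_A=S_B$ is bounded, because $A_1$ and $A_2$ are linearly independent
and have trace zero. The points at infinity are given by $x_1(x_1^2-3x_2^2)=0$,
so they are real. An equivalence of monic pencils is a similarity, and
\[
  A_1^2+A_2^2=\diag(562,562,800),\qquad B_1^2+B_2^2=\diag(737,737,450).
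\]
So $A$ and $B$ are not equivalent.

By Theorem~\ref{thm:rigid}, no order of the sos-hierarchy certifies
$S_A\subseteq S_B$. Neither does any order of the moment hierarchy with the
parameters $r=1$, $R=2$ used in \cite{KTT}. By Theorem~\ref{thm:stop}, some
order with $r=R=1$ does.
\end{example}

For $c\in\R^2$ with $c^Tx<1$ on $K$, put $A^c(x)=A(x)+(c^Tx)I_k$, and define
$B^c$ in the same way. Then $S_{A^c}$ is the image of $K$ under the projective
map $x\mapsto x/(1-c^Tx)$, and the line $c^Tx=1$ becomes the line at infinity.
The map $\Phi_{AB}$ does not change. Hence, for monic $B$, the containments
$S_A\subseteq S_B$ and $S_{A^c}\subseteq S_{B^c}$ are equivalent.

\begin{cor}\label{cor:proj}
Consider the sos-hierarchy, or the moment hierarchy with fixed $r<R$, for monic
transversal pencils in two variables with bounded spectrahedron.
\begin{enumerate}
\item For every $A$ there is a $c$ such that the hierarchy stops for $A^c$.
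\item For every $k\ge3$, the hierarchy stops on a nonempty open set of pencils
of size $k$, and it fails to stop on another.
\item Among the pencils of size three for which it stops, the least exact order
is unbounded.
\end{enumerate}
\end{cor}

\begin{proof}
To (1): Take the tangent to $\Gamma$ at a point of nonzero curvature, and move
it slightly away from $K$. The new line meets $X$ in a pair of non-real points.
Choose $c$ so that it is the line $c^Tx=1$.

To (2): Boundedness, smoothness and the existence of a non-real point at
infinity are open conditions. So (1) gives the first set. For the second, start
with the diagonal pencil of a $k$-gon without parallel edges. It has $k$
distinct real points at infinity, and so do all nearby transversal pencils.

To (3): Take $A$ and $B$ from Example~\ref{ex:cubic}. The admissible vectors $c$
form a convex open set. Those for which $A^c$ has a non-real point at infinity
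form a nonempty, open, proper subset. So some sequence $c_i$ in this subset
converges to an admissible $c$ outside it. Suppose that one order certifies all
pairs $(A^{c_i},B^{c_i})$. As in the proof of Lemma~\ref{lem:cert}, the Gram
matrices of the certificates are bounded. A limit of them certifies
$(A^c,B^c)$, contrary to Theorem~\ref{thm:rigid}.
\end{proof}

\begin{rem}
a) Every nonzero pencil that is positive semidefinite on $K$ has the form
$T^TBT$ with $B\in\CC$ and a constant matrix $T$. So whenever the conditions of
Theorem~\ref{thm:main}(2) hold, one order is exact for all outer pencils, monic
or not.

b) In Theorem~\ref{thm:main}(1), the normalization of the outer pencil is
needed. Suppose that the moment hierarchy with $r=R=1$ certifies $B\oplus0$.
Substitute $z=(\eps v,\sqrt{1-\eps^2\|v\|^2})$ in \eqref{eq:cert}. At $\eps=0$,
the vectors $w_j$ and the polynomial $\sigma_0$ vanish identically in $x$.
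Dividing by $\eps^2$ and letting $\eps\to0$ gives $B\in Q_t$. This is false in
Example~\ref{ex:cubic}.

c) Transversality cannot be omitted from Theorem~\ref{thm:main}. For the
diagonal pencil of a simplex, the initial step is exact in every dimension;
compare \cite{FNT}. Proposition~\ref{prop:surface} shows that $\dim\ext S_A\le1$
is always necessary for stopping. We do not classify the non-transversal
pencils that satisfy this condition.
\end{rem}

\begin{thebibliography}{99}

\bibitem{Ah} L.~V. Ahlfors. Open Riemann surfaces and extremal problems on
compact subregions. \emph{Comment. Math. Helv.} 24 (1950).

\bibitem{Be} A.~Beauville. Determinantal hypersurfaces. \emph{Michigan Math.
J.} 48 (2000).

\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. On tractable approximations of
uncertain linear matrix inequalities affected by interval uncertainty.
\emph{SIAM J. Optim.} 12 (2002).

\bibitem{CLR} M.-D. Choi, T.-Y. Lam, and B.~Reznick. Real zeros of positive
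semidefinite forms~I. \emph{Math. Z.} 171 (1980).

\bibitem{DN} M.~Dannem\"uller and T.~Netzer. Lifts of operator systems.
arXiv:2508.15348.

\bibitem{Fa} H.~Fawzi. The set of separable states has no finite semidefinite
representation except in dimension $3\times2$. \emph{Comm. Math. Phys.} 386
(2021).

\bibitem{FNT} T.~Fritz, T.~Netzer, and A.~Thom. Spectrahedral containment and
operator systems with finite-dimensional realization. \emph{SIAM J. Appl.
Algebra Geom.} 1 (2017).

\bibitem{HKM} J.~W. Helton, I.~Klep, and S.~McCullough. The matricial
relaxation of a linear matrix inequality. \emph{Math. Program.} 138 (2013).

\bibitem{HN} J.~W. Helton and J.~Nie. Semidefinite representation of convex
sets. \emph{Math. Program.} 122 (2010).

\bibitem{KTT1} K.~Kellner, T.~Theobald, and C.~Trabandt. Containment problems
for polytopes and spectrahedra. \emph{SIAM J. Optim.} 23 (2013).

\bibitem{KTT} K.~Kellner, T.~Theobald, and C.~Trabandt. A semidefinite
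hierarchy for containment of spectrahedra. \emph{SIAM J. Optim.} 25 (2015).
arXiv:1308.5076.

\bibitem{KlS} I.~Klep and M.~Schweighofer. An exact duality theory for
semidefinite programming based on sums of squares. \emph{Math. Oper. Res.} 38
(2013).

\bibitem{KMS} S.~Kuhlmann, M.~Marshall, and N.~Schwartz. Positivity, sums of
squares and the multi-dimensional moment problem~II. \emph{Adv. Geom.} 5
(2005).

\bibitem{KuSh} M.~Kummer and E.~Shamovich. Real fibered morphisms and Ulrich
sheaves. \emph{J. Algebraic Geom.} 29 (2020).

\bibitem{KuSi} M.~Kummer and R.~Sinn. Hyperbolic secant varieties of M-curves.
arXiv:2002.00486.

\bibitem{PSV} D.~Plaumann, B.~Sturmfels, and C.~Vinzant. Computing linear
matrix representations of Helton--Vinnikov curves. arXiv:1011.6057.

\bibitem{RG} M.~Ramana and A.~J. Goldman. Some geometric results in
semidefinite programming. \emph{J. Global Optim.} 7 (1995).

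\bibitem{Sch00} C.~Scheiderer. Sums of squares of regular functions on real
algebraic varieties. \emph{Trans. Amer. Math. Soc.} 352 (2000).

\bibitem{Sch03} C.~Scheiderer. Sums of squares on real algebraic curves.
\emph{Math. Z.} 245 (2003).

\bibitem{Sch18a} C.~Scheiderer. Semidefinite representation for convex hulls of
real algebraic curves. \emph{SIAM J. Appl. Algebra Geom.} 2 (2018).

\bibitem{Sch18b} C.~Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl.
Algebra Geom.} 2 (2018).

\bibitem{SH} C.~W. Scherer and C.~W.~J. Hol. Matrix sum-of-squares relaxations
for robust semi-definite programs. \emph{Math. Program.} 107 (2006).

\bibitem{Sm} K.~Schm\"udgen. The $K$-moment problem for compact semi-algebraic
sets. \emph{Math. Ann.} 289 (1991).

\bibitem{Vi} V.~Vinnikov. Self-adjoint determinantal representations of real
plane curves. \emph{Math. Ann.} 296 (1993).

\bibitem{Wo} S.~L. Woronowicz. Positive maps of low dimensional matrix
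algebras. \emph{Rep. Math. Phys.} 10 (1976).

\bibitem{Za} A.~Zalar. Matrix Fej\'er--Riesz theorem with gaps.
arXiv:1503.06034.

\end{thebibliography}

\end{document}
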